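\documentclass[twocolumn,amsmath,amssymb,prb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\im}{\mathop{\rm Im}\nolimits}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\pv}{\mathop{\rm p.v.}\nolimits}
\newcommand{\Sine}{{\rm Sine}_\beta}
\begin{document}
\title{On the emergence of Wigner--Dyson statistics of levels and
resonances under repeated random rank-one perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinitely strongly coupled channel, or a point scatterer, replaces the
spectrum of a closed system by an interlacing one. We iterate this step with
independent, identically distributed, non-constant positive weights having
all moments. From every spectrum whose Stieltjes transform has a given
non-real limit at infinity, the iterates converge to the same stationary law.
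For Porter--Thomas weights of any index $\beta>0$ this law is the $\Sine$
process. We deduce that adding $k$ independent rank-one terms to a Hermitian
matrix produces Wigner--Dyson statistics at a fixed bulk energy as soon as
$k\to\infty$, however slowly compared with the dimension. Here the vectors
have independent standardised entries with bounded moments. The resonances
and eigenvector overlaps in single-channel scattering from such a system
converge in law to those of the Gaussian ensembles.
\end{abstract}
\maketitle

Resonances and non-orthogonal eigenfunctions in single-channel chaotic
scattering are known in detail when the closed system is modelled by a
Gaussian random matrix~\cite{FM,FS,FO,Review}. Such results are used far
outside the ensembles for which they were derived. It is therefore important
to know how little randomness is enough to produce them, and what singles
them out.

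Let $H$ be a Hermitian $N\times N$ matrix with eigenvalues $\lambda_n$ and
orthonormal eigenvectors $\psi_n$. One channel with coupling vector $\xi$ is
described by ${\cal H}=H-i\gamma\,\xi\xi^\dagger$, $\gamma>0$. The
reflection amplitude is
\begin{equation}\label{S}
S=\frac{1+i\gamma R}{1-i\gamma R},\qquad
R(z)=\sum_n\frac{w_n}{\lambda_n-z},
\end{equation}
where $w_n=|\psi_n^\dagger\xi|^2$. Its poles ${\cal E}_n$ are the
resonances. Fyodorov and Mehlig~\cite{FM} showed that the residues $r_n$ of
$S$ determine the overlaps
${\cal O}_{nl}=\langle L_n|L_l\rangle\langle R_l|R_n\rangle$ of the
bi-orthogonal eigenvectors of ${\cal H}$:
\begin{equation}\label{O}
{\cal O}_{nl}=-\,r_n r_l^*/({\cal E}_n-{\cal E}_l^*)^2 .
\end{equation}
They then averaged (\ref{O}) over the Gaussian Unitary Ensemble.

In their normalisation the answers contain the coupling only through a
parameter $g\propto\gamma+\gamma^{-1}$. This symmetry carries information
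about the closed system. For $\gamma\to0$ the resonances approach the poles
of $R$. For $\gamma\to\infty$ all but one are trapped~\cite{SZ} and approach
the zeros of $R$. Thus the passage from poles to zeros preserves
random-matrix level statistics. Najnudel and Vir\'ag~\cite{NV} proved this in
infinite volume, for the bulk limit $\Sine$ of the
$\beta$-ensembles~\cite{VV} and Porter--Thomas weights
$w_n\sim\chi^2_\beta/\beta$. The resulting Markov chain is their bead
process. Two questions remain. Does any other level statistics have this
property? And does repeating the step drive an arbitrary spectrum, for
example that of an integrable system, to $\Sine$?

The recent characterisations of $\Sine$ by loop equations~\cite{BH} and by
the Gibbs property~\cite{DLR} start from equilibrium identities, which an
invariant law is not known in advance to satisfy. On the dynamical side,
Dyson's Brownian motion is known to give universal statistics at fixed energy
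once it mixes $N^\epsilon$ levels~\cite{BEYY,LSY}. Universality is also known
for sample covariance matrices~\cite{PY} and for unitarily invariant
minors~\cite{Met}, with a number of rank-one steps comparable to $N$.
Arbitrarily slowly growing times have been reached in determinantal
models~\cite{GP}. For constant weights the step is differentiation of an
entire function, which evens out the zeros~\cite{FR}.

In this paper we answer both questions. We prove an ergodic theorem for the
chain, for a general law of the weights, where no formula for the invariant
measure is available. From it we obtain universality of levels, resonances
and overlaps under perturbations whose rank tends to infinity at any rate.

To treat finite and infinite spectra together, call a {\em state} a function
\[
m(z)=b+\sum_n\Big(\frac1{\lambda_n-z}-\frac{\lambda_n}{1+\lambda_n^2}\Big)
\]
with $b$ and $\lambda_n$ real and $\sum_n(1+\lambda_n^2)^{-1}<\infty$.
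Repeated poles are allowed. Convergence of states means locally uniform
convergence in the upper half-plane $\Cp$; it implies vague convergence of
the spectra. Given weights $w_n$, one {\em step} is $m\mapsto m^+$, where
\begin{equation}\label{step}
X=\sum_n\frac{w_n-1}{\lambda_n-z},\quad K=m+X,\quad m^+=m-\frac{K'}{K}.
\end{equation}
It removes the poles of $K$ from the spectrum and inserts the zeros of $K$.
For $m=1/t+{\rm Tr}(H-z)^{-1}$ and $w_n=|\psi_n^\dagger\xi|^2$ we have
$K=1/t+R$, and the step is $H\mapsto H+t\,\xi\xi^\dagger$. The value
$t=\infty$ means compression to the orthogonal complement of $\xi$, which is
resonance trapping.

For $\kappa\in\Cp$ let ${\cal S}_\kappa$ be the set of states with
$m(iy)\to\kappa$ as $y\to\infty$, and put
\[
\rho=\im\kappa/\pi,\qquad \tau=-1/\kappa\in\Cp .
\]
A state in ${\cal S}_\kappa$ is determined by its spectrum. Suppose that a
spectrum has asymptotic density $\rho$ on both half-lines and that
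$\pv\sum_n(\lambda_n-z)^{-1}$, the limit of the sums over
$|\lambda_n|\le L$, exists. Then $\re\kappa+\pv\sum_n(\lambda_n-z)^{-1}$
belongs to ${\cal S}_\kappa$, by Abel summation. This covers almost every
realisation of any stationary ergodic point process of intensity $\rho$, by
the theorems of Birkhoff and Cotlar~\cite{Cot}.

\medskip\noindent
{\bf Theorem 1.} {\em Let $\nu$ be a law on $(0,\infty)$ with mean $1$,
variance $\sigma^2>0$ and all moments finite. Iterate (\ref{step}) with
independent weights of law $\nu$, drawn afresh at each step. For each
$\kappa\in\Cp$ there is a translation-invariant law $\Pi_{\nu,\kappa}$ on
${\cal S}_\kappa$ to which the chain converges from every initial state in
${\cal S}_\kappa$. It is the only invariant law on ${\cal S}_\kappa$. If
$\nu$ is the law of $\chi_\beta^2/\beta$, $\beta>0$, the spectrum under
$\Pi_{\nu,\kappa}$ is the $\Sine$ process of density $\rho$.}
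\medskip

No average over energy or over the number of steps is taken, and no rate is
assumed in $m(iy)\to\kappa$. The condition $\sigma>0$ is needed, since with
constant weights a lattice is merely translated. Uniqueness shows that the
symmetry between weak and strong coupling seen in Ref.~\onlinecite{FM}
characterises random-matrix statistics.

\medskip\noindent
{\bf Corollary.} {\em Let a random spectrum almost surely have density $\rho$
and a convergent principal value sum. Let
$R=a+\pv\sum_nw_n/(\lambda_n-z)$, with $a$ a real constant and with
independent weights $w_n\sim\chi^2_\beta/\beta$, independent of the spectrum.
If the trapped resonances, the zeros of $R$, have the same law as the levels
$\lambda_n$, then the levels form a $\Sine$ process.}
\medskip

For matrices, fix $t\in(\mathbb{R}\setminus\{0\})\cup\{\infty\}$. For each
$k$ let $H$ be a deterministic Hermitian matrix of any size $N=N(k)$, and set
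\[
H^{(k)}=H+t\sum_{j=1}^k\xi_j\xi_j^\dagger .
\]
The vectors $\xi,\xi_1,\dots,\xi_k$ have jointly independent entries with
mean $0$, variance $1$ and uniformly bounded moments of each order. Either
they and $H$ are real ($\beta=1$), or they are complex and the square of each
entry has mean $0$ ($\beta=2$). The energy of interest is placed at $0$, and
the unit of energy is of the order of the level spacing.

\medskip\noindent
{\bf Theorem 2.} {\em Suppose that, as $k\to\infty$,
\begin{equation}\label{hyp}
1/t+{\rm Tr}\,(H-k\zeta)^{-1}\to F(\zeta),\qquad \zeta\in\Cp,
\end{equation}
where $F(\zeta)\not\equiv-1/\zeta$ and $\tau F(\tau)=-1$ for some
$\tau\in\Cp$. Put $\kappa=F(\tau)$. Then the spectrum of $H^{(k)}$ converges
in law to $\Sine$ of density $\rho$. For each $\gamma>0$ the eigenvalues of
$H^{(k)}-i\gamma\,\xi\xi^\dagger$ in bounded sets, together with their
overlaps, converge in law to those given by (\ref{S}) and (\ref{O}) with
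\begin{equation}\label{Rlim}
R(z)=\re\kappa-\frac1t+\pv\sum_n\frac{w_n}{\lambda_n-z}.
\end{equation}
Here $\{\lambda_n\}$ is that $\Sine$ process and the $w_n$ are independent
$\chi^2_\beta/\beta$ variables.}
\medskip

The function (\ref{Rlim}) is the one which the Gaussian ensembles produce in
the bulk~\cite{AW,NV}. The corresponding coupling parameter is
$g=(1+\gamma^2|\kappa-1/t|^2)/(2\gamma\im\kappa)$.

The equation $\tau F(\tau)=-1$ is the Marchenko--Pastur equation~\cite{MP},
and a root in $\Cp$ means that $0$ is a bulk point. The simplest case is a
constant $F\in\Cp$. It says that $H$ has a flat density on the scale of $k$
spacings; nothing is assumed on finer scales. A multiple of the identity,
with $N$ proportional to $k$, gives sample covariance matrices. The condition
$k\to\infty$ cannot be dropped. Indeed, $k$ steps change the number of levels
in an interval by at most $k$, so boundedly many steps cannot turn a lattice
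into $\Sine$.

The rest of the paper contains the proofs. We transport $m$ along
characteristics, an idea going back to Ref.~\onlinecite{MP} and used for
local laws in Ref.~\onlinecite{HL}. We then couple two chains through common
weights. For Dyson's Brownian motion, this coupling and its use at fixed
energy are due to Ref.~\onlinecite{BEYY}, the interpolation between initial
data to Ref.~\onlinecite{LSY}, and the transport of the velocities to
Ref.~\onlinecite{Bou}. The main new ingredient is the pair of relations
(\ref{q}) and (\ref{gap}), which give a contraction without any estimate on
level repulsion.

We use one result on $\Sine$, from Ref.~\onlinecite{NV}. This process almost
surely has a density and a convergent principal value sum. If the $w_n$ are
independent gamma variables of shape $\beta/2$ and $h$ is real, the solutions
of $\pv\sum_nw_n/(\lambda_n-z)=h$ again form a $\Sine$ process.

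{\em One step.} Write $y=\im z$ and
\[
P_z(x)=\im\frac1{x-z}=\frac{y}{|x-z|^2}.
\]
In both theorems the weights, given the past, have mean $1$ and satisfy
\begin{equation}\label{W}
\Big\|\sum_nc_n(w_n-1)\Big\|_{L^p}\le C_p\Big(\sum_n|c_n|^2\Big)^{1/2}
\end{equation}
for all $p$. This is the Marcinkiewicz--Zygmund inequality in Theorem~1, and
the standard moment bound for quadratic forms~\cite{BS} in Theorem~2. Hence
\begin{equation}\label{X}
\|X(z)\|_{L^p}+y\|X'(z)\|_{L^p}\le C_p\big(\im m(z)/y\big)^{1/2}.
\end{equation}
The function $K$ is a Herglotz function with measure
$\sum w_n\delta_{\lambda_n}$ and no linear term. Its exponential
representation gives $K'/K=\int_{K(x)<0}(x-z)^{-2}dx$, so $m^+$ is a state.
Since $|K'|\le\im K/y$, we have $|m^+-m|\le1/y$, and ${\cal S}_\kappa$ is
preserved. We also use Harnack's inequality and the bounds $|m'|\le\im m/y$,
$|m''|\le2\im m/y^2$ without comment.

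From now on time is counted backwards. The initial state is $m_k$ and the
final state is $m_0$. Step $j$ leads from $m_j$ to $m_{j-1}$ and involves the
functions $X_j$ and $K_j$.

{\em A weak local law.} For $z\in\Cp$ put
\[
z_j=z+j\tau,\quad y_j=\im z_j,\quad B_j=\{\zeta:|\zeta-z_j|\le y_j/2\}.
\]
Fix $0<\epsilon<1/10$. Call step $j$ {\em regular} if
$|X_j|\le y_j^{-1/2+\epsilon}$ on the disc $|\zeta-z_j|\le3y_j/4$.

\medskip\noindent
{\bf Lemma.} {\em There are $\eta_0,y_*,C>0$, independent of $k$ and $z$,
with the following property. Let $y\ge y_*$ and $|m_k-\kappa|\le\eta\le\eta_0$
on $B_k$. If the steps $k,\dots,j+1$ are regular, then
\begin{equation}\label{weak}
|m_j-\kappa|\le\eta+Cy_j^{-1/2+\epsilon}\quad\mbox{on }B_j,
\end{equation}
and step $j$ is regular with conditional probability at least
$1-C_Dy_j^{-D}$, for every $D$.}
\medskip

To prove this, assume (\ref{weak}) for some $j$. Its right side is small by
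the choice of $\eta_0$ and $y_*$. Then $\im m_j$ is bounded on the disc of
radius $7y_j/8$ about $z_j$. Cauchy's formula on its boundary and (\ref{X})
give the probability bound. If step $j$ is regular, Taylor's formula gives,
for $\zeta\in B_{j-1}$,
\[
m_{j-1}(\zeta)=m_j\big(\zeta-1/K_j(\zeta)\big)+O(y_j^{-3/2+\epsilon}),
\]
with a constant depending only on $\kappa$. Moreover $K_j(\zeta)$ is close to
$\kappa$, so $|1/K_j(\zeta)+\tau|\le\im\tau/2$. The radius of $B_j$ exceeds
that of $B_{j-1}$ by $\im\tau/2$. Therefore $\zeta-1/K_j(\zeta)\in B_j$, and
\[
\sup_{B_{j-1}}|m_{j-1}-\kappa|\le\sup_{B_j}|m_j-\kappa|
+O(y_j^{-3/2+\epsilon}).
\]
Summing over the steps closes the induction.

{\em Reduction to a flat density.} We shall apply the lemma when
\begin{equation}\label{flat}
m_k(k\zeta)\to\kappa\quad\mbox{in probability},
\end{equation}
locally uniformly in $\Cp$. In Theorem~1 this follows from Vitali's theorem.
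In Theorem~2 it holds after discarding an initial stretch of the chain, as we
now show.

Put $\Phi_\delta(\omega)=\omega+(1-\delta)/F(\omega)$. Fix $0<\delta<1$ and
$\omega\in\Cp$ with $\Phi_\delta(\omega)\in\Cp$. For $\delta k\le j\le k$ the
points $\zeta_j=k\omega+(k-j)/F(\omega)$ have height of order $k$. Let
$d_j=m_j(\zeta_j)-F(\omega)$, so that $d_k\to0$. While
$|d_j|\le\im F(\omega)/2$, the bound (\ref{X}) gives $|X_j|\le k^{-1/3}$ and
$|X_j'|\le k^{-4/3}$ at $\zeta_{j-1}$, except with probability $O(k^{-2})$.
Then
\[
d_{j-1}=d_j+m_j'(\zeta_{j-1})\Big(\frac1{F(\omega)}
-\frac1{K_j(\zeta_{j-1})}\Big)+O(k^{-4/3}),
\]
so $|d_{j-1}|\le(1+C/k)|d_j|+Ck^{-4/3}$. By Gronwall's inequality,
$m_{\lceil\delta k\rceil}(k\Phi_\delta(\omega))\to F(\omega)$ in probability.

The function $\Phi_0$ vanishes at $\tau$, but not identically. By Hurwitz's
theorem, for each $\zeta\in\Cp$ the equation
$\Phi_\delta(\omega)=\delta\zeta$ has a root which tends to $\tau$ as
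$\delta\to0$. A diagonal argument over a countable dense set of $\zeta$, and
Vitali's theorem, give $k'\to\infty$ with $m_{k'}(k'\zeta)\to\kappa$ in
probability. We rename $k'$ as $k$, which is (\ref{flat}).

{\em The weights in Theorem 2.} We next show that in the last steps the
weights become independent Porter--Thomas variables. The passage from
delocalisation to this statement was used for minors of Wigner matrices in
Ref.~\onlinecite{Hua}.

Let $G$ be the resolvent at time $j$, extended by zero if $t=\infty$, and let
$\xi$ denote, for the moment, the vector added in step $j$. The new resolvent
is $G^+=G-G\xi\xi^\dagger G/K_j$. For a coordinate $a$ put
\[
g_a=\im G_{aa}(z_j),\qquad g_a^+=\im G^+_{aa}(z_{j-1}),
\]
and let $Y_a=(G\xi)_a(\xi^\dagger G)_a$, evaluated at $z_{j-1}$. Given the
past, $\E Y_a=(G^2)_{aa}$ and
$\|Y_a\|_{L^2}\le C(GG^\dagger)_{aa}\le Cg_a/y_j$. If all steps down to and
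including $j$ are regular, Taylor's formula and (\ref{weak}) give
\begin{align*}
g_a^+={}&g_a+\im\big[\tau(Y_a-\E Y_a)\big]\\
&+O\big((\eta+y_j^{-1/2+\epsilon})|Y_a|+g_a/y_j^2\big).
\end{align*}
So the mean of $\sum_ag_a^2$, restricted to the event that all steps so far
are regular, grows in step $j$ by a factor at most
$1+C\eta/y_j+Cy_j^{-3/2+\epsilon}$. Initially
$\sum_ag_a^2\le\im m_k(z_k)/y_k\le C/k$. At the end the restricted mean is
therefore $O(k^{C\eta-1})$, which tends to $0$ for small $\eta$.

The excluded event has probability at most $Cy^{-1}+o(1)$, and $y$ can be as
large as we please. Since $|\psi_n(a)|^2P_z(\lambda_n)\le g_a$, all
eigenvectors with eigenvalue in a bounded set satisfy
$\max_a|\psi_n(a)|\to0$ in probability. The same holds at any fixed time $j$,
by stopping the chain early. The eigenvectors are orthonormal, and can be
taken real if $\beta=1$. By Lindeberg's theorem their scalar products with
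the next vector are asymptotically independent standard Gaussians, real or
complex. Hence their weights converge, given the past, to independent
variables with the law $\nu$ of $\chi^2_\beta/\beta$.

{\em Chains with an infinite past.} For a quantity attached to a point of
height $y\ge1$, write $A\prec B$ if
$\Prob(|A|>y^{\epsilon}B)\le C_{\epsilon,D}\,y^{-D}$ for all $\epsilon,D>0$,
uniformly in the point and in time. An {\em eternal chain} is a sequence
$\dots,m_2,m_1,m_0$ in ${\cal S}_\kappa$ which evolves by (\ref{step}) with
independent weights of law $\nu$, and which satisfies
\begin{equation}\label{WL}
\sup_{|\zeta-z|\le y/2}|m_j(\zeta)-\kappa|\prec y^{-1/2}.
\end{equation}

Under (\ref{flat}), every subsequence of $k$ has a further subsequence along
which the laws of all the $m_j$ converge to those of an eternal chain. Limits
exist because Herglotz functions form a normal family. The lemma gives
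(\ref{WL}), and then $m_j(iy)\to\kappa$ almost surely by Borel--Cantelli. In
particular the limits have no linear term. Their measures are vague limits of
counting measures, so they lie in ${\cal S}_\kappa$.

The step also passes to the limit. If states converge to
$m\in{\cal S}_\kappa$, then their poles converge, and so does
$\sum(1+\lambda_n^2)^{-1}=\im m(i)$. The part of this sum coming from
$|\lambda_n|>L$ is thus uniformly small for large $L$. By (\ref{W}) those
poles contribute little to $X$. The remaining finitely many weights are
independent with law $\nu$, exactly or in the limit. Hence $X$, and with it
$m^+$, converges in law.

\medskip\noindent
{\bf Proposition.} {\em For $\nu$ as in Theorem 1 and given $\kappa$, the law
of $m_0$ is the same for all eternal chains. Its poles are almost surely
simple.}
\medskip

Both theorems follow from this. Call the common law $\Pi_{\nu,\kappa}$. All
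subsequential limits coincide with it, which proves convergence. A shift of
an eternal chain in time or in energy is again eternal, so $\Pi_{\nu,\kappa}$
is invariant under the step and under translations. Convergence from every
initial state excludes other invariant laws. For Porter--Thomas weights
$\Sine$ is invariant~\cite{NV}, so it equals $\Pi_{\nu,\kappa}$. This proves
Theorem~1, the corollary, and the first part of Theorem~2.

For the second part, apply the above continuity argument to the channel
vector $\xi$. It shows that $R=K-1/t$ converges in law to (\ref{Rlim}),
jointly with its poles and weights. So $S$ converges as a meromorphic
function on $\mathbb{C}$. The limiting resonances are almost surely simple.
Indeed, given all data except one weight $w_0$, the equation $R=-i/\gamma$
has the form $W(z)=w_0$ with $W$ meromorphic and non-constant. This function
has countably many critical values, and $w_0$ has a density. Thus the poles
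and residues of $S$ converge, and by (\ref{O}) so do the overlaps.

It remains to prove the proposition.

{\em Rigidity.} Consider an eternal chain and put $f_j=m_j-\kappa$. By
(\ref{WL}), (\ref{X}) and Cauchy's estimates, $f_j,X_j\prec y^{-1/2}$ and
$f_j',X_j'\prec y^{-3/2}$. Expanding (\ref{step}) we get
\[
f_{j-1}(z_{j-1})-f_j(z_j)-\tau X_j'(z_{j-1})\prec y_j^{-2}.
\]
Sum over $j\ge1$, using $f_j(z_j)\to0$. Multiply $X_j'(z_{j-1})$ by the
indicator of $\im m_j(z_{j-1})\le2\im\kappa$; by (\ref{WL}) this changes
nothing outside an event of probability $O(y^{-D})$. The resulting terms are
martingale differences. By (\ref{X}) and Burkholder's inequality their sum
has $L^p$ norm $O(1/y)$. Hence
\begin{equation}\label{strong}
m_j(z)-\kappa\prec1/y
\end{equation}
for $j=0$, and likewise for all $j$.

From now on $\epsilon=1/100$. Let $x_1<x_2$ be points of $[-L,L]$ which are
not poles. The number of poles between them is $\pi^{-1}\im\int m\,dz$ along
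the path $x_1\to x_1+iL\to x_2+iL\to x_2$. Put $h=L^\epsilon$. By
(\ref{strong}) on a fine grid, $|m-\kappa|\le2y^{-1+\epsilon}$ throughout
$[-L,L]\times[h,L]$ with probability $1-O(L^{-D})$. The two ends of the path
contribute $O(h)$, since termwise integration gives
\[
\Big|\int_0^h\!\re\big[m(x+is)-m(x+ih)\big]ds\Big|
\le\frac{\pi h}{2}\im m(x+ih).
\]
The number of poles is therefore $\rho(x_2-x_1)+O(L^\epsilon)$. Take
$L=T,2T,4T,\dots$. With probability tending to one as $T\to\infty$, the poles
of $m_T$ can be labelled increasingly so that
\begin{equation}\label{rigid}
|\lambda_n-n/\rho|\le C(T+|n|)^{\epsilon}\quad\mbox{for all }n.
\end{equation}

A step lowers every multiplicity by one and creates only simple poles. A
multiple pole of $m_j$ would thus be a pole of $m_T$ of multiplicity greater
than $T-j$, for every $T>j$. By (\ref{rigid}) this has probability zero.

{\em The phase.} Define $\varphi_j(z)=\im\int_{x}^zm_j(\zeta)\,d\zeta$, where
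$x$ is real and not a pole. Modulo $\pi$ it does not depend on $x$, and
$\varphi_{j-1}=\varphi_j-\arg K_j$. Expand
$\int_{z_{j-1}}^{z_j}m_j+\log K_j(z_{j-1})$ in $f_j$ and $X=X_j(z_{j-1})$.
The terms linear in $f_j$ cancel because $\tau=-1/\kappa$. Using
(\ref{strong}), we obtain modulo $\pi$
\[
\varphi_{j-1}(z_{j-1})-\varphi_j(z_j)
=-\arg\kappa+\im\big(\tau X+\tfrac12\tau^2X^2\big)
\]
up to an error $\prec y_j^{-3/2}$. Given the past we have $\E X=0$,
$\E X^2=\sigma^2m_j'\prec y_j^{-3/2}$ and
$\E|X|^2=\sigma^2\im m_j/y_{j-1}$. Also $|\tau|^2\im\kappa=\im\tau$. For an
integer $\ell\ne0$ the numbers $a_j=|\E e^{2i\ell\varphi_j(z_j)}|$ therefore
satisfy, when $y_j$ is large,
\[
a_{j-1}\le\big(1-\ell^2\sigma^2\im\tau/y_j\big)a_j+C_\ell\,y_j^{-4/3}.
\]
Since $\sum1/y_j=\infty$, iteration from $j=\infty$ gives
$a_j=O(y_j^{-1/3})$. So the phase at a point of large height is
asymptotically uniform modulo $\pi$.

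{\em Coupling.} Take two eternal chains $m$ and $\hat m$, a large integer
$T$, and
\[
z_j=iy_0+j\tau,\qquad y_0=T^{1/4}.
\]
By the last paragraph we can couple $m_T$ and $\hat m_T$ so that their phases
at $z_T$ differ by $o(1)$ modulo $\pi$, in probability. We condition on this
pair and assume that both spectra, $\lambda_n$ and $\hat\lambda_n$, satisfy
(\ref{rigid}). Then
$\hat m_T-m_T=\sum_n[(\hat\lambda_n-z)^{-1}-(\lambda_n-z)^{-1}]$. Integrating
termwise, the phase difference equals $-I$ modulo $\pi$, where
\[
I=\sum_n\int_{\lambda_n}^{\hat\lambda_n}P_{z_T}(x)\,dx=O(T^\epsilon).
\]
Shifting the labels of $\hat\lambda$ by one changes $I$ by $\pi$. After a
shift by $O(T^\epsilon)$, which preserves (\ref{rigid}) with a larger $C$, we
have $I\to0$ in probability.

For $0\le\theta\le1$ start a chain at time $T$ from the state
$m_T^\theta\in{\cal S}_\kappa$ with poles
$(1-\theta)\lambda_n+\theta\hat\lambda_n$. By (\ref{rigid}) and summation by
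parts, $m^\theta_T=\kappa+O(T^{-1+\epsilon})$ on $B_T$. The lemma thus
applies with $\eta=CT^{-1+\epsilon}$. At each step label the new poles by
$\mu_n\in(\lambda_n,\lambda_{n+1})$, and give the pole with label $n$ the
same weight $w_n$ for all $\theta$. By interlacing, this pole stays within
$C(T+|n|^\epsilon)$ of $n/\rho$. Hence $K^\theta-K^0$ is an absolutely
convergent series, which defines the step for all $\theta$ at once.

Differentiating $K(\mu_l)=0$ shows that the velocities
$u_n=\partial_\theta\lambda_n$ evolve by
\begin{equation}\label{lin}
u_l^+=\sum_nQ_{ln}u_n,\qquad Q_{ln}=\frac{v_lw_n}{(\lambda_n-\mu_l)^2},
\end{equation}
where $v_l=1/K'(\mu_l)$. The rows of $Q$ sum to one. To justify (\ref{lin}),
note by induction that the $u_n$ are continuous in $\theta$ and bounded by a
random multiple of $(1+|n|)^\epsilon$, uniformly in $\theta$. This bound
propagates because, by the law of large numbers, $v_l=O(|l|)$ and
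$\sum_{|n|>2|l|}w_n|u_n|/(\lambda_n-\mu_l)^2=O(|l|^{\epsilon-1})$ as
$|l|\to\infty$.

The Herglotz function $\tilde K=-1/K$ has measure $\sum v_l\delta_{\mu_l}$
and no linear term. It satisfies $\tilde K(\lambda_n)=0$ and
$\tilde K'(\lambda_n)=1/w_n$. Its divided difference at
$\lambda_n,\lambda_n,z$ is $\sum_lv_l(\mu_l-\lambda_n)^{-2}(\mu_l-z)^{-1}$.
Multiplying by $w_n$ and taking imaginary parts gives
\begin{equation}\label{q}
q_n:=\sum_lQ_{ln}P_z(\mu_l)
=P_z(\lambda_n)+\im\frac{w_n\tilde K(z)}{(\lambda_n-z)^2}.
\end{equation}
From (\ref{lin}),
\begin{equation}\label{energy}
\sum_lP_z(\mu_l)(u_l^+)^2=\sum_nq_nu_n^2-{\cal D},
\end{equation}
where ${\cal D}=\sum_{l,n}P_z(\mu_l)Q_{ln}(u_n-u_l^+)^2\ge0$. For real
$\lambda,\mu$ we have $y|\lambda-\mu|\le|\lambda-z||\mu-z|$, so
$Q_{ln}\ge v_lw_nP_z(\mu_l)P_z(\lambda_n)$. Insert this in ${\cal D}$ and
minimise over the value of each $u_l^+$:
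\begin{align}\label{gap}
{\cal D}\ge{}&\sum_lv_lP_z(\mu_l)^2\,\Big[\sum_nw_nP_z(\lambda_n)u_n^2
\nonumber\\
&\qquad-\frac{\big(\sum_nw_nP_z(\lambda_n)u_n\big)^2}{\im K(z)}\Big].
\end{align}
The first factor equals $\frac12(\im\tilde K/y-\re\tilde K')$. All these
relations remain true if a constant is subtracted from $u$ and $u^+$.

{\em Contraction.} Fix $\theta$. At time $j$ put $p_n=P_{z_j}(\lambda_n)$ and
\[
\bar u_j=\frac{\sum p_nu_n}{\sum p_n},\qquad V_j=\sum_np_n(u_n-\bar u_j)^2 .
\]
Initially $|\bar u_T|\le CT^\epsilon$ and $V_T\le CT^{2\epsilon}$. Let
${\cal G}_j$ be the event that the steps $T,\dots,j+1$ are regular.

Condition on the past at time $j$, assume ${\cal G}_j$, and subtract
$\bar u_j$ from $u$. We use (\ref{q})--(\ref{gap}) at $z=z_{j-1}$, with
$y=y_{j-1}$. Note that $p_n\le1/y$, $\sum p_n\le C$ and
$P_z(\lambda_n)=p_n(1+O(1/y))$. On ${\cal G}_{j-1}$ the lemma and Cauchy's
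estimate give $\tilde K(z)=\tau+O(y^{-1/2+\epsilon})$ and
$\tilde K'(z)=O(y^{-3/2+\epsilon})$. Comparing (\ref{q}) with the Taylor
expansion of $p_n=\im(\lambda_n-z-\tau)^{-1}$, we find
\begin{equation}\label{qp}
q_n=p_n+(w_n-1)b_n+O\big((1+w_n)\,p_n\,y^{-3/2+\epsilon}\big).
\end{equation}
Here $b_n=\im[\tau(\lambda_n-z)^{-2}]=O(p_n/y)$ depends only on the past.

The sum $\sum(w_n-1)b_nu_n^2$ has mean zero and $L^2$ norm $O(V_j/y)$. The
sum $\sum w_nP_z(\lambda_n)u_n^2$ has mean $V_j(1+O(1/y))$ and $L^2$ norm
$O(V_j)$. Restriction to ${\cal G}_{j-1}$ changes these means by
$O(V_j/y^2)$, by the lemma and the Cauchy--Schwarz inequality. Since
$\sum p_nu_n=0$,
\[
\E\Big(\sum_nw_nP_z(\lambda_n)u_n\Big)^2\le CV_j/y .
\]
On ${\cal G}_{j-1}$ the first factor in (\ref{gap}) is
$\im\tau/(2y)+O(y^{-3/2+\epsilon})$. Finally, $V_{j-1}$ is at most the left
side of (\ref{energy}). Together these facts give
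\begin{equation}\label{contr}
\E[V_{j-1};{\cal G}_{j-1}]\le
\Big(1-\frac{\im\tau}{2y}+Cy^{-3/2+\epsilon}\Big)V_j .
\end{equation}
The mean changes by $\sum q_nu_n/\im m_{j-1}(z)$. Using (\ref{qp}) and
$\sum b_n^2u_n^2\le CV_j/y^3$, we get
\begin{equation}\label{mean}
\E[(\bar u_{j-1}-\bar u_j)^2;{\cal G}_{j-1}]\le Cy^{-3+2\epsilon}V_j .
\end{equation}
Iterating (\ref{contr}), and then summing the square roots of (\ref{mean}),
we obtain
\begin{align*}
\E[V_j;{\cal G}_j]&\le CT^{2\epsilon}(y_j/T)^{1/2},\\
\E[(\bar u_0-\bar u_T)^2;{\cal G}_0]&\le CT^{2\epsilon-1/2}.
\end{align*}
At time $0$ let $U_\theta$ be the largest value of $|u_n-\bar u_T|$ among the
poles in $[-y_0,y_0]$. These poles have $p_n\ge1/(2y_0)$, so
\begin{equation}\label{good}
\E[U_\theta^2;{\cal G}_0]\le Cy_0^{3/2}T^{2\epsilon-1/2}
=CT^{2\epsilon-1/8}.
\end{equation}

The event ${\cal G}_0$ depends on $\theta$, so we also need a rough bound on
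its complement. Let $\Omega$ be the event that
$\sum_{|n|\le T^2}w_n\ge T^2$ in each of the $T$ steps. It does not depend on
$\theta$, and its probability tends to one by Chebyshev's inequality. In such
a step $\im K(iT^2)\ge c>0$, so (\ref{q}) at $z=iT^2$ gives
$q_n\le P_z(\lambda_n)(1+Cw_n/T^2)$. By (\ref{energy}), the restricted mean
of $\sum P_z(\lambda_n)(u_n-\bar u_T)^2$ grows by a bounded factor over all
$T$ steps. Hence $\E[U_\theta^2;\Omega]\le CT^3$. The complement of
${\cal G}_0$ has probability $O(T^{-D})$ for every $D$. With (\ref{good}) and
the Cauchy--Schwarz inequality, $\E[U_\theta;\Omega]\to0$ uniformly in
$\theta$. Therefore $\int_0^1U_\theta\,d\theta\to0$ in probability.

Now follow in $\theta$ a pole at time $0$ which lies in $[-y_0/2,y_0/2]$ for
$\theta=0$. Since $\bar u_T=O(T^\epsilon)$, with probability tending to one
no such pole leaves $[-y_0,y_0]$. Its total displacement is
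\[
\int_0^1\bar u_T\,d\theta+o(1)=\frac{I}{\pi\rho}+o(1)=o(1),
\]
where we used $\sum p_n=\pi\rho+O(T^{-1+\epsilon})$ at time $T$. The order of
the poles is preserved. The final states for $\theta=0$ and $\theta=1$ have
the laws of $m_0$ and $\hat m_0$, and their spectra become arbitrarily close
on every bounded set as $T\to\infty$. These two laws do not depend on $T$, so
they are equal. This proves the proposition.

To summarise, for Porter--Thomas weights the $\Sine$ process is the only
level statistics in ${\cal S}_\kappa$ which resonance trapping preserves, and
it attracts all the others. As a result, any unbounded number of random
rank-one perturbations brings the bulk resonances and overlaps to their
random-matrix law. Several problems remain. Our convergence is in law, and
convergence of the averaged overlap correlators of Ref.~\onlinecite{FM} would
require uniform integrability in addition. We have not identified
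$\Pi_{\nu,\kappa}$ for other laws $\nu$, nor the rate of convergence in $k$.
It would also be desirable to allow coupling vectors with dependent entries,
such as the values of billiard eigenfunctions at a random point.

\end{document}
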